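# Smooth equilibrium programming at the optimal rate 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equilibrium problems on a compact convex set, with a bifunction $F(x,y)$ that is convex in $y$ and has bounded second derivative. One oracle call at $x$ reveals the function $F(x,\cdot)$. Let $\beta\ge0$ measure by how much the Minty condition fails. With the diameter and the second derivative normalized, we prove that the smallest equilibrium gap that $T$ calls can guarantee in all dimensions is of order $(\beta+1/T)^{2/3}$. Earlier estimates, which need less smoothness, have the exponent $1/2$. The upper bound is attained by the two-step proximal algorithm of Flåm and Antipin, restarted periodically at the centroid of its iterates. The lower bound holds for all randomized methods. Its part $T^{-2/3}$ is realized by three-player zero-sum games with $\beta=0$. Getting below a fixed multiple of $\beta^{2/3}$ takes a number of calls exponential in the dimension.

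*Keywords:* Equilibrium problems; Minty condition; Noncooperative games; Variational inequalities; Proximal algorithms; Bregman distances; Oracle complexity

## 1. Introduction

An equilibrium problem asks for a point

$$x^*\in\operatorname{argmin}\{F(x^*,y)\mid y\in X\}.\tag{1.1}$$

Throughout, $X$ is a nonempty compact convex subset of a Euclidean space, of diameter at most $R$. The function $F:X\times X\to\mathbb R$ is continuous, and convex in its second argument. Solutions, called *equilibria*, then exist [10, Proposition 1.1]. Define the *Ky Fan function* and the *gap* by

$$K(x,y):=F(x,x)-F(x,y),\qquad G(x):=\max_{y\in X}K(x,y).$$

The gap is nonnegative and vanishes exactly at the equilibria. In a game it is the total amount that the players can gain by unilateral deviations.

Flåm and Antipin [10] proposed to solve (1.1) by alternating a proximal prediction with a proximal correction, in the manner of Korpelevich [12]. They proved convergence under two assumptions. One is a smoothness hypothesis, met by every twice continuously differentiable $F$. The other is

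$$F(x,x^*)\le F(x,x)\quad\text{for all }x\in X\text{ and all equilibria }x^*.\tag{1.2}$$

Two questions arise. How fast can an equilibrium be found under (1.2)? And since (1.2) is demanding for games, what can be achieved when it fails? We answer both in terms of the following quantity.

**Definition 1.1.** The *defect* of problem (1.1) is

$$\beta:=\min_{z\in X}\max_{x\in X}\{F(x,z)-F(x,x)\}\ \ge 0.$$

Condition (1.2) implies $\beta=0$. For variational inequalities, $\beta=0$ is known as the *Minty condition*.

A *method with $T$ calls* knows $X$ and selects $T$ points of $X$ in succession, possibly at random. After selecting $x$ it receives the whole function $F(x,\cdot)$. Finally it outputs a point of $X$. No limit is placed on its other computations. In particular, a proximal step costs one call.

For $0\le b\le1$, let $\mathcal P(b)$ consist of all problems (1.1), in any dimension, that have diameter at most $1$, defect at most $b$, and a twice continuously differentiable $F$ with $\|F''\|\le1$ on $X\times X$. Let $\varepsilon(T,b)$ be the infimum, over all methods with $T$ calls, of the worst expected gap of the output on $\mathcal P(b)$.

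**Theorem 1.2** (The optimal rate). *There are absolute constants $c,C>0$ such that, for all $T\ge4$ and $0\le b\le1$,*

$$c\,(b+1/T)^{2/3}\le\varepsilon(T,b)\le C\,(b+1/T)^{2/3}.$$

*The upper bound is attained by a deterministic proximal algorithm. For $b=0$ the lower bound holds already on three-player zero-sum games satisfying* (1.2).

Thus smooth problems satisfying (1.2) have dimension-free complexity of exact order $\varepsilon^{-3/2}$. Also, accuracy $\varepsilon$ remains within reach precisely as long as the defect is at most of order $\varepsilon^{3/2}$.

The upper bound needs less than a bounded second derivative. It uses only the following.

**Hypotheses on smoothness.** There are constants $\Lambda>0$ and $\rho\ge0$ such that, on $X$,

$$|F(x',y')-F(x,y')-F(x',y)+F(x,y)|\le\Lambda\|x'-x\|\,\|y'-y\|,\tag{1.3}$$

$$K(\cdot,y)+\tfrac\rho2\|\cdot\|^2\ \text{ is convex for every }y.\tag{1.4}$$

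Inequality (1.3) is the Euclidean form of the hypothesis in [10]. With $\rho=0$, condition (1.4) describes the convex-concave games of that paper. Weakly convex Ky Fan functions appear in [20]. If $\|F''\|\le M$, both hypotheses hold with $\Lambda=M$ and $\rho=3M$.

For monotone variational inequalities, averaging the predictions gives the rate $1/T$ [17]. Under the Minty condition that argument fails. The best dimension-free rate known to us in the present model is $T^{-1/2}$; see Dang and Lan [9]. For positive defect, the known guarantees are of order $\beta^{1/2}$ [1–3]. These results use Lipschitz conditions of type (1.3) only. Faster methods have drawn on other resources. Lin and Jordan [16] evaluate derivatives of the operator. Anagnostides, Farina, Sandholm and Zhang [2] use an ellipsoid method, whose number of calls is logarithmic in $1/\varepsilon$ but grows with the dimension.

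Some ingredients of our algorithm are familiar. Restarting at an average is used for linear programs in [4]. In nonconvex minimization, additional smoothness is known to accelerate gradient methods [5], and [8,14] exploit it by comparing the gradient at a mean with the mean of the gradients. Those analyses measure progress by the objective function, and an equilibrium problem has none. Our observation is that the variance which spoils Jensen's inequality in (1.4) is also the amount by which a restart reduces the squared distance to a Minty point.

Section 2 lists examples, Section 3 states the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds and completes the proof of Theorem 1.2.

## 2. Examples

The following problems satisfy (1.3) and (1.4), and come with information about the defect.

*Variational inequalities.* Let $F(x,y)=\langle m(x),y-x\rangle+f(y)$, where $f$ is continuous and convex, $m$ is $\Lambda$-Lipschitz, and the Jacobian $m'$ is $H$-Lipschitz. The gradient of $\langle m(x),x-y\rangle$ in $x$ is $m(x)+m'(x)^\top(x-y)$. Hence (1.4) holds with $\rho=2\Lambda+HR$. When $f=0$, the defect vanishes for every pseudomonotone $m$. The algorithm never evaluates $m'$.

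*Noncooperative games.* Player $i$ chooses $x_i\in X_i$ to minimize a cost $F_i(x_{-i},x_i)$, convex in $x_i$. Put $X=\prod_iX_i$ and $F(x,y)=\sum_iF_i(x_{-i},y_i)$. A point with gap at most $\varepsilon$ is an $\varepsilon$-Nash equilibrium. The hypotheses hold if each $F_i$ is a twice continuously differentiable function plus a continuous convex private cost $f_i(x_i)$. The private costs affect neither $\Lambda$ nor $\rho$.

*Harmonic games.* A finite game is harmonic [13] if there are weights $\mu_{ia}>0$ such that

$$\sum_i\sum_a\mu_{ia}\{F_i(s_{-i},a)-F_i(s)\}=0$$

for every pure profile $s$. Pass to mixed strategies, multiply the cost of player $i$ by $\sum_a\mu_{ia}$, and let $z_i$ be proportional to $(\mu_{ia})_a$. Then $K(\cdot,z)=0$, so $\beta=0$. Section 4 therefore gives $\varepsilon$-Nash equilibria after $O(\varepsilon^{-3/2})$ rounds, with a constant depending on the game.

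*Nearly efficient games.* Let $z$ minimize the total cost $W=\sum_iF_i\ge0$. Suppose, following Roughgarden [18], that

$$F(x,z)\le\lambda W(z)+\mu W(x)\quad\text{for all }x,$$

where $\mu<1$. Then $\beta\le(1-\mu)(\pi-1)W(z)$, where $\pi=\lambda/(1-\mu)$ is the associated bound on the price of anarchy. This link between efficiency and computation comes from [3]. With the other constants fixed, our limiting accuracy is $O((\pi-1)^{2/3})$.

## 3. The algorithm

Let $\psi$ be convex and differentiable near $X$, with Bregman distance

$$D(x,y):=\psi(x)-\psi(y)-\langle\psi'(y),x-y\rangle.$$

We assume that, on $X$, the gradient $\psi'$ is $L$-Lipschitz and $D(x,y)\ge\|x-y\|^2/2$. In particular $D\le LR^2/2$. The choice $\psi=\|\cdot\|^2/2$ has $L=1$. Fix the step $\alpha:=1/(2\Lambda)$.

**Algorithm.** Choose $u^1\in X$ and positive integers $\ell_1,\ell_2,\dots$. Cycle $j$, with $\ell=\ell_j$, has three parts.

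**Predict and correct.** Put $x^0=u^j$. For $k=0,\dots,2\ell-2$ compute

$$x^{k+}=\operatorname{argmin}\{\alpha F(x^k,x)+D(x,x^k)\mid x\in X\},\tag{3.1}$$

$$x^{k+1}=\operatorname{argmin}\{\alpha F(x^{k+},x)+D(x,x^k)\mid x\in X\}.\tag{3.2}$$

**Propose** the candidate

$$z^j=\sum_{k=0}^{2\ell-2}w_kx^{k+},\qquad w_k:=\frac{\min\{k+1,\,2\ell-1-k\}}{\ell^2}.\tag{3.3}$$

**Restart** at the centroid

$$u^{j+1}=\operatorname{argmin}\Big\{\sum_{k=0}^{2\ell-1}D(x,x^k)\ \Big|\ x\in X\Big\}.\tag{3.4}$$

We add some comments.

- Steps (3.1) and (3.2) are those of [10], executed exactly. A cycle uses fewer than $4\ell$ calls.
- The weights $w_k$ sum to one. In the Euclidean case, $u^{j+1}$ is the arithmetic mean of the $x^k$.
- In a game with $\psi(x)=\sum_i\psi_i(x_i)$, all four operations split among the players. No player needs to know the cost function of another.
- The quality of a candidate is certified by the observable *dispersion*

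$$\Delta_j:=\frac1{4\ell}\sum_{k=0}^{2\ell-1}\|x^k-u^{j+1}\|^2+\frac3{16}\sum_{k=0}^{2\ell-2}w_k\|x^{k+}-x^k\|^2.\tag{3.5}$$

## 4. Convergence

Assume (1.3) and (1.4) throughout this section. We use three lemmata. The first is essentially the basic estimate of [10].

**Lemma 4.1.** *For every $y\in X$,*

$$\alpha K(x^{k+},y)\le D(y,x^k)-D(y,x^{k+1})-\tfrac38\|x^{k+}-x^k\|^2.\tag{4.1}$$

**Proof.** If $h$ is continuous and convex, and $x^+$ minimizes $h+D(\cdot,\xi)$ over $X$, then

$$h(y)+D(y,\xi)\ge h(x^+)+D(x^+,\xi)+D(y,x^+)\quad\text{for all }y\in X;$$

see [7]. Apply this to (3.1) with test point $x^{k+1}$, and to (3.2) with test point $y$. Adding gives

$$\begin{aligned}\alpha K(x^{k+},y)\le{}&D(y,x^k)-D(y,x^{k+1})-D(x^{k+},x^k)-D(x^{k+1},x^{k+})\\&+\alpha\{F(x^{k+},x^{k+})-F(x^{k+},x^{k+1})+F(x^k,x^{k+1})-F(x^k,x^{k+})\}.\end{aligned}$$

Put $a=\|x^{k+}-x^k\|$ and $a'=\|x^{k+1}-x^{k+}\|$. By (1.3), the last line is at most $aa'/2$. Finally, $(aa'-a^2-a'^2)/2\le-3a^2/8$. □

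The next lemma says that a large dispersion brings progress.

**Lemma 4.2.** *Let $x^*$ attain the minimum in Definition* 1.1. *Then*

$$D(x^*,u^{j+1})+\Delta_j\le D(x^*,u^j)+\frac{\ell_j\beta}{2\Lambda}.\tag{4.2}$$

**Proof.** Since $K(\cdot,x^*)\ge-\beta$, Lemma 4.1 yields

$$D(x^*,x^k)+\tfrac38\sum_{i<k}\|x^{i+}-x^i\|^2\le D(x^*,u^j)+k\alpha\beta.\tag{4.3}$$

Average over $k=0,\dots,2\ell-1$. The $i$th square then receives the weight

$$\frac38\cdot\frac{2\ell-1-i}{2\ell}\ge\frac3{16}w_i,$$

and the last term becomes at most $\ell\alpha\beta$.

The function $h:=(2\ell)^{-1}\sum_kD(\cdot,x^k)$ differs from $\psi$ by an affine function, and $u^{j+1}$ minimizes it over $X$. Therefore

$$h(x^*)\ge D(x^*,u^{j+1})+h(u^{j+1})\ge D(x^*,u^{j+1})+\frac1{4\ell}\sum_k\|x^k-u^{j+1}\|^2.$$

Together these estimates give (4.2). □

A small dispersion, on the other hand, makes the candidate accurate.

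**Lemma 4.3.** *In every cycle,*

$$G(z^j)\le\frac{6\Lambda LR}{\ell_j}\sqrt{\Delta_j}+6\rho\Delta_j.\tag{4.4}$$

*The last term may be omitted when $\ell_j=1$.*

**Proof.** Write $u=u^{j+1}$ and $\sigma^2=(2\ell)^{-1}\sum_k\|x^k-u\|^2$, so that $\sigma^2\le2\Delta_j$. Fix $y\in X$. Multiply (4.1) by $w_k$ and sum by parts:

$$\alpha\sum_kw_kK(x^{k+},y)\le\frac1{\ell^2}\sum_{k=0}^{\ell-1}\{D(y,x^k)-D(y,x^{k+\ell})\}.$$

For any $x,x'\in X$ we have

$$D(y,x)-D(y,x')=\langle\psi'(x')-\psi'(x),y-x\rangle-D(x,x')\le LR\|x-x'\|.$$

Moreover, $\sum_{k<\ell}\|x^k-x^{k+\ell}\|\le\sum_{k<2\ell}\|x^k-u\|\le2\ell\sigma$. Hence

$$\sum_kw_kK(x^{k+},y)\le\frac{4\Lambda LR\sigma}\ell\le\frac{6\Lambda LR}\ell\sqrt{\Delta_j}.\tag{4.5}$$

By (1.4) and Jensen's inequality,

$$K(z^j,y)\le\sum_kw_kK(x^{k+},y)+\frac\rho2\sum_kw_k\|x^{k+}-z^j\|^2.\tag{4.6}$$

The last sum vanishes if $\ell=1$. In general, since $z^j$ is the weighted mean and $w_k\le1/\ell$, it is at most

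$$\sum_kw_k\|x^{k+}-u\|^2\le2\sum_kw_k\|x^{k+}-x^k\|^2+4\sigma^2\le\tfrac{32}3\Delta_j.\tag{4.7}$$

Combine (4.5)–(4.7) and maximize over $y$. □

It remains to choose the length of the cycles.

**Theorem 4.4** (Rate for a given budget). *Let $T\ge4$ and $\theta\ge\beta+8\Lambda LR^2/T$. Put*

$$\ell^*:=\Lambda\Big(\frac{L^2R^2}{\rho^2\theta}\Big)^{1/3},\qquad\ell:=\min\{\lceil\ell^*\rceil,\lfloor T/4\rfloor\},$$

*with $\ell^*=\infty$ if $\rho=0$. Run $N=\lfloor T/(4\ell)\rfloor$ cycles with $\ell_j=\ell$. This takes at most $T$ calls, and the candidate with the least dispersion has gap at most*

$$11\,(\rho L^2R^2)^{1/3}\,\theta^{2/3}+5\sqrt L\,\theta.\tag{4.8}$$

*The same bound holds for the average of $G(z^1),\dots,G(z^N)$.*

**Proof.** Sum (4.2) and use $N\ge T/(8\ell)$ to get

$$\frac1N\sum_j\Delta_j\le\frac{LR^2}{2N}+\frac{\ell\beta}{2\Lambda}\le\frac{\ell\theta}{2\Lambda}.$$

The right side of (4.4) is increasing and concave in $\Delta_j$. So both quantities in the theorem are at most

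$$5LR\sqrt{\Lambda\theta/\ell}+3\rho\ell\theta/\Lambda,$$

with the second term absent if $\ell=1$.

Let $B=(\rho L^2R^2\theta^2)^{1/3}$. If $\ell\ge\ell^*$, the first term is at most $5B$. Otherwise $\ell=\lfloor T/4\rfloor\ge T/8$, and that term is at most $5\sqrt L\,\theta$. If $\ell\ge2$, then $\ell^*>1$ and $\ell\le2\ell^*$, so the second term is at most $6B$. □

The exponent $2/3$ can also be had without knowing $\beta$, $\rho$ or $T$, and without losing the convergence proved in [10].

**Theorem 4.5** (Growing cycles). *Let $\ell_j=\lceil\sqrt j\,\rceil$. The first $N$ cycles take at most $8N^{3/2}$ calls. If $j\le N$ minimizes $\Delta_j+R^2/\ell_j^2$, then*

$$G(z^j)\le(3\Lambda L+6\rho)(L+4)R^2\Big\{\frac1N+\Big(\frac\beta{\Lambda R^2}\Big)^{2/3}\Big\}.$$

*If* (1.2) *holds, then the iterates, predictions and candidates all converge to one and the same equilibrium.*

**Proof.** By (4.4),

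$$G(z^j)\le(3\Lambda L+6\rho)(\Delta_j+R^2/\ell_j^2).$$

Fix $n\le N$ and sum (4.2) over $n/2<j\le n$. There are at least $n/2$ such indices, and each has $\sqrt{n/2}\le\ell_j\le2\sqrt n$. With $b:=\beta/(\Lambda R^2)$, one of them therefore satisfies

$$\Delta_j+R^2/\ell_j^2\le R^2\{(L+2)/n+b\sqrt n\}.$$

We have $b\le1$. Indeed, for an equilibrium $\bar x$, (1.3) gives

$$F(x,\bar x)-F(x,x)\le F(\bar x,\bar x)-F(\bar x,x)+\Lambda R^2\le\Lambda R^2.$$

Take $n=\min\{N,\lceil b^{-2/3}\rceil\}$, or $n=N$ if $b=0$. Then $1/n\le1/N+b^{2/3}$ and $b\sqrt n\le2b^{2/3}$, which proves the estimate.

Now assume (1.2). Then $\beta=0$, and every equilibrium can serve as $x^*$ in Lemma 4.2. Thus $\Delta_j\to0$. By (4.4) and (4.7), $G(z^j)\to0$ and $\|z^j-u^{j+1}\|\to0$.

Let $x^*$ be a cluster point of $\{z^j\}$. It is an equilibrium, because $G$ is continuous. The sequence $D(x^*,u^j)$ is nonincreasing and has a subsequence tending to zero. Hence $u^j\to x^*$ and $z^j\to x^*$. Inequality (4.3) carries the convergence over to the points $x^k$ and $x^{k+}$. □

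## 5. Lower bounds

We treat the terms $T^{-2/3}$ and $\beta^{2/3}$ separately. The letters $c$ and $C$ denote positive absolute constants.

The first construction interleaves nonlinear switches with long linear chains, an arrangement used for other problems in [15]; compare also [6]. Here the switches must preserve (1.2). We also build the chains from random orthogonal matrices, so that random probing does not help a method.

**Theorem 5.1** (The cost of a finite budget). *Let $T\ge1$ and $1/T\le\omega\le1$. There is a product $X$ of three compact convex sets, with diameter at most $5$ and dimension $O(T^5)$, such that the following holds. For every randomized method with $T$ calls there is a three-player zero-sum game on $X$ for which:*

(i) *each cost is infinitely differentiable, and affine in the player's own strategy;*

(ii) *condition* (1.2) *holds, $\|F''\|\le C$ on $X\times X$, and* (1.4) *holds with $\rho=C\omega$;*

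(iii) *with probability at least $1/2$, the gap of the output exceeds $\varepsilon:=\omega^{1/3}T^{-2/3}/24$.*

*If the method is deterministic, each cost can be taken affine in each of the three strategies separately.*

**Proof.** Put $n=\lceil(\omega T)^{2/3}\rceil$, $q=\lceil2T/n\rceil$ and $\delta=n^{-1/2}$. Then $n\le2(\omega T)^{2/3}$ and $2T\le nq\le4T$. It follows that

$$\varepsilon\le\min\{\delta/(6q),\ \omega\delta^2/8\}.\tag{5.1}$$

*Step 1: the game.* Take variables $y_1,\dots,y_J\in\mathbb R^d$, where $J=3nq$ and $d$ is fixed in Step 4. Divide the indices into $n$ consecutive *blocks* of length $3q$. Divide each block into a *head*, a *middle* and a *tail*, each of length $q$.

Let $O_1,\dots,O_J$ be orthogonal matrices, let $v_1$ be a fixed unit vector, and put $v_{j+1}=O_jv_j$. For block $i$ define

$$h_i:=q^{-1/2}\sum_{j\in\text{head }i}\langle v_j,y_j\rangle,\qquad s_i:=q^{-1/2}\sum_{j\in\text{tail }i}\langle v_j,y_j\rangle,$$

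and set $s_0:=\delta$.

Player 1 controls the odd blocks and player 2 the even ones. Each block, viewed as one vector, must have norm at most $2\delta$. Player 3 controls scalars $\mu_1,\dots,\mu_n$, and a vector $\lambda_j\in\mathbb R^d$ for each $j$ that is not last in its block. For the remaining $j$ put $\lambda_j=0$. The pair $(\lambda,\mu)$ must lie in the unit ball. The resulting set $X$ has diameter at most $\sqrt{20}$ and does not depend on the matrices.

Fix a smooth function $\gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $g(s)=\delta\gamma(s/\delta)$. For the last assertion of the theorem take $g(s)=s$ instead. In both cases $g(s)\ge\delta/2$ whenever $s\ge\delta/2$. Put

$$\Phi_i:=\sum_{j,\,j+1\in\text{block }i}\langle\lambda_j,y_{j+1}-O_jy_j\rangle+\omega\mu_i\,g(s_{i-1})(h_i-\delta).$$

The three costs are $\sum_{i\text{ odd}}\Phi_i$, $\sum_{i\text{ even}}\Phi_i$ and $-\sum_i\Phi_i$. They sum to zero. Neighbouring blocks have different owners, so (i) holds.

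*Step 2: smoothness.* Marking the components of $x'$ by primes, we have

$$\begin{aligned}F(x,x')={}&\sum_j\{\langle\lambda_j,y'_{j+1}-O_jy'_j\rangle-\langle\lambda'_j,y_{j+1}-O_jy_j\rangle\}\\&+\omega\sum_ig(s_{i-1})\{\mu_i(h'_i-\delta)-\mu'_i(h_i-\delta)\}.\end{aligned}\tag{5.2}$$

The first line is a bilinear form in $(x,x')$ of bounded norm.

The $i$th term of the second line depends only on $s_{i-1},h_i,h'_i,\mu_i,\mu'_i$. Apart from the constant $s_0$, these are orthonormal linear coordinates, and different terms share none of them. On $X$ we have

$$|\mu_i|\le1,\quad|h_i-\delta|\le3\delta,\quad|g|\le2\delta,\quad|g'|\le C,\quad|g''|\le C/\delta.$$

So the second line has a block diagonal Hessian of norm at most $C\omega$. Since $K=-F$, the two smoothness claims in (ii) follow.

*Step 3: gaps and equilibria.* Let $r(y)$ be the vector formed by the differences $y_{j+1}-O_jy_j$ within blocks and by the numbers $\omega g(s_{i-1})(h_i-\delta)$. Then (5.2) reads

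$$F(x,x')=A_x(y')-\langle(\lambda',\mu'),r(y)\rangle.$$

Here $A_x$ is affine and vanishes at the point $y^*$ given by $y_j^*=\delta q^{-1/2}v_j$. Each block of $y^*$ has norm $\sqrt3\,\delta$, so $y^*$ is an interior point. Consequently

$$G(x)=\|r(y)\|-\min A_x\ge\|r(y)\|.\tag{5.3}$$

Suppose $G(x)\le\varepsilon$. For $j$ in a head, telescoping gives

$$|\langle v_{j+2q},y_{j+2q}\rangle-\langle v_j,y_j\rangle|=\Big|\sum_{l=j}^{j+2q-1}\langle v_{l+1},y_{l+1}-O_ly_l\rangle\Big|\le\sqrt{2q}\,\varepsilon.$$

By (5.1), $|s_i-h_i|\le\sqrt2\,q\varepsilon\le\delta/4$. If $s_{i-1}\ge\delta/2$, then also $|h_i-\delta|\le2\varepsilon/(\omega\delta)\le\delta/4$. Induction from $s_0=\delta$ shows that

$$G(x)\le\varepsilon\quad\Longrightarrow\quad s_i\ge\delta/2\ \text{ for all }i.\tag{5.4}$$

Now let $x$ be an equilibrium. By (5.3) and (5.4), all differences within blocks vanish, all $h_i=\delta$, and $A_x$ is minimal at the interior point $y^*$. Hence $A_x\equiv0$. Evaluating $A_x$ at $y^*$ with block $i$ replaced by zero gives $\mu_i=0$. Then $\lambda=0$, because the differences $y'_{j+1}-O_jy'_j$ can be prescribed freely. Formula (5.2) now shows that $F(\cdot,x)\equiv0$. Since $F$ also vanishes on the diagonal, (1.2) holds.

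*Step 4: randomized methods.* Draw the $O_j$ independently from Haar measure. Regard the output as point number $T+1$. Let $f_1<\dots<f_{T+1}$ be the first $T+1$ indices that lie in middles, and let $i_t$ be the block containing $f_t$.

We run the method on simulated answers. At its $t$th point, we delete from the second line of (5.2) all terms with $i>i_t$. The resulting function of $x'$ is determined by the matrices $O_j$ with $j<f_t$ and by the products

$$O_jy_j,\quad O_j^\top\lambda_j\qquad(1\le j\le J)\tag{5.5}$$

at that point. It coincides with the true answer if

$$|s_i|\le\delta/4\quad\text{for all }i\ge i_t.\tag{5.6}$$

Let $E_j^t$ be the span of the vectors $y_j$ and $O_j^\top\lambda_j$ from the first $t$ points, and let $P_j^t$ be the orthogonal projection onto it. Then $\dim E_j^t\le2t$. Let $\mathcal H_t$ consist of the random seed of the method, the products (5.5) at the first $t-1$ points, and the matrices $O_j$ with $j<f_t$. This information determines the $t$th point.

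Given $\mathcal H_t$, the matrices $O_j$ with $j\ge f_t$ are independent, and each is uniform among the orthogonal matrices with its known restriction to $E_j^{t-1}$. This follows by induction on $t$ from the invariance of Haar measure. Indeed, each new observation concerns a single matrix, and either reveals it completely or evaluates it, or its inverse, at an already determined vector.

Fix $j>f_t$. Condition on $\mathcal H_t$ and on all matrices except $O_{j-1}$. Then $v_{j-1}$ and $E_j^t$ are fixed, and

$$v_j=O_{j-1}P_{j-1}^{t-1}v_{j-1}+\zeta.$$

The first summand is fixed. The vector $\zeta$ has norm at most $1$ and is rotation invariant in a subspace of dimension at least $d-2T$. With $\kappa:=(2T+2)/(d-2T)$ we obtain

$$\mathbb E\|P_j^tv_j\|^2\le\mathbb E\|P_{j-1}^{t-1}v_{j-1}\|^2+\kappa.$$

For $t\ge2$ we have $j-1>f_{t-1}$, so this inequality can be iterated down to $P^0=0$. Thus $\mathbb E\|P_j^tv_j\|^2\le t\kappa$ whenever $j>f_t$.

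At the $t$th point, $y_j\in E_j^t$ and $\|y_j\|\le2\delta$. For $i\ge i_t$ it follows that

$$\mathbb E\,s_i^2\le\sum_{j\in\text{tail }i}\mathbb E\langle v_j,y_j\rangle^2\le4\delta^2q(T+1)\kappa.$$

By Markov's inequality, the probability that (5.6) fails for some $t\le T+1$ is at most $64nq(T+1)^2\kappa$. This is at most $1/2$ for a suitable $d=O(T^4)$.

Outside that event, the simulated run is the true run, and the output has $s_n\le\delta/4$. By (5.4), its gap exceeds $\varepsilon$. Averaging over the matrices yields a fixed game that satisfies (iii).

*Step 5: deterministic methods and $g(s)=s$.* We now define the matrices during the run. Before the $t$th point, the following holds: the $O_j$ with $j<f_t$ are fixed; every other $O_j$ is defined as an isometry on a subspace $E_j$; and $v_{f_t}\perp E_{f_t}$. Initially all $E_j$ are $\{0\}$, and the matrices with $j<f_1$ are arbitrary.

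When the $t$th point arrives, first extend each $O_j$ with $j>f_t$ so that its domain contains $y_j$ and its range contains $\lambda_j$. This adds at most two dimensions.

Next, for $j=f_t+1,\dots,f_{t+1}$ in turn, choose a unit vector $v_j$ orthogonal to $E_j$ and to $O_{j-1}E_{j-1}$. Complete $O_{j-1}$ to an orthogonal matrix with $O_{j-1}v_{j-1}=v_j$. Here $f_{T+2}:=J$, and $d\ge4T+5$ leaves enough room.

Then give the simulated answer of Step 4. In the completed game, $\langle v_j,y_j\rangle=0$ at the $t$th point for all $j>f_t$. Hence $s_i=0$ there for all $i\ge i_t$. So all answers were true, the output has $s_n=0$, and (5.4) applies again. □

By rescaling, the choice $\omega<1$ shows that the factor $\rho^{1/3}$ in (4.8) is also sharp, in the Euclidean case with $\beta=0$ and $\Lambda/T\le\rho\le\Lambda$.

For the second lower bound we hide the zeros of a vector field at the end of a long tube. This idea is due to Hirsch, Papadimitriou and Vavasis [11], and Rubinstein [19] carried it out in the Euclidean norm. We need dimension-free bounds on two derivatives, so we give a construction.

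**Lemma 5.2.** *There is an absolute constant $r\in(0,1/30]$ with the following property. Let $N\ge3$, and let $e_1,\dots,e_N\in\mathbb R^d$ be unit vectors with $|\langle e_i,e_j\rangle|\le10^{-3}$ for $i\ne j$. One can associate with them a smooth map $Z:\mathbb R^d\to\mathbb R^d$ such that:*

(i) *$\|Z'\|\le C$, $\|Z''\|\le C$ and $\langle Z(\xi),\xi\rangle\ge-3$ everywhere, and $Z(\xi)=\xi$ for $\|\xi\|\ge2$;*

(ii) *if $0\le k\le N-2$ and $|\langle e_j,\xi\rangle|<1/8$ for all $j>k$, then $\|Z(\xi)\|\ge r/2$, and $Z(\xi)$ is determined by $N$, $\xi$ and $e_1,\dots,e_{k+2}$.*

**Proof.** *The curve.* Consider the polygonal path that equals $\tau e_1$ for $\tau\le1$, passes through $e_i$ at $\tau=i$, and is affine between consecutive integers and on $[N-1,\infty)$. Convolve it with a fixed smooth even probability density that is positive exactly on $(-1/4,1/4)$. Call the result $p(\tau)$.

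Then $p(\tau)=\tau e_1$ for $\tau\le3/4$, and $\|p\|\le1$ on $[-1,N]$. The first three derivatives of $p$ are bounded by $C$. For $\tau\ge3/4$, let $j$ be an element of $\{1,\dots,N\}$ nearest to $\tau$. The coefficient of $e_j$ in $p(\tau)$ is at least $1/4$, and near-orthogonality gives

$$\langle e_j,p(\tau)\rangle\ge1/5.\tag{5.7}$$

Put $a(\tau)=p'(\tau)/\|p'(\tau)\|$. Put $\nu(\tau)=p(\tau)/\|p(\tau)\|$ for $\tau>0$, and $\nu(\tau)=e_1$ otherwise. We claim that

$$\|p'\|\ge c,\qquad\|p(\tau)-p(\tau')\|\ge c\min\{1,|\tau-\tau'|\},\qquad1+\langle a,\nu\rangle\ge c\ \text{ on }(-\infty,N].\tag{5.8}$$

Suppose first that the $e_i$ are orthonormal. For $i-1/4<\tau\le i+3/4$, with no upper limit when $i=N-1$, the last nonzero coefficient of $p(\tau)$ is that of $e_{i+1}$. This coefficient and its derivative are positive. Hence $p$ is injective, $p'\ne0$, and $a\ne-\nu$.

Apart from the straight ends, the arcs over integer intervals of a given length have only finitely many shapes up to isometry, independently of $N$. Compactness therefore gives the first and third estimates, and the second for $|\tau-\tau'|\le4$. For $|\tau-\tau'|>4$, some coefficient of $p(\tau)-p(\tau')$ has modulus at least $1/4$.

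In the general case, note that the third estimate amounts to a positive lower bound on the norms of all convex combinations of $p$ and $p'$ on $[3/4,N]$. So each estimate in (5.8) bounds from below the norm of a combination of at most six $e_i$. Such a norm is within one percent of its value in the orthonormal case. This proves (5.8).

*The tube.* Choose $r$ small, and let $\xi$ be at distance less than $3r$ from the curve. By (5.8), all $\tau$ with $\|\xi-p(\tau)\|<3r$ lie in an interval of length at most $Cr$. On this interval, the second derivative of $\|\xi-p(\tau)\|^2/2$ is

$$\|p'\|^2-\langle\xi-p,p''\rangle\ge c.$$

So there is a unique nearest point $p(\tau(\xi))$. The implicit function theorem, applied to $\langle\xi-p,p'\rangle=0$, shows that $\tau(\xi)$ is smooth, with its first two derivatives bounded by $C$.

Write $\xi=p(\tau)+w$, where $w\perp a$, and put

$$\tilde w:=w-\frac{\langle\nu,w\rangle}{1+\langle a,\nu\rangle}(a+\nu).$$

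Direct calculation gives $\tilde w\perp\nu$ and $\|\tilde w\|=\|w\|$. Also $\tilde w=w$ for $\tau\le3/4$.

*The field.* Take smooth functions $\chi,\eta$ with values in $[0,1]$ and with first two derivatives bounded by $C$. Let $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Let $\eta=1$ on $[-1/2,N-1]$ and $\eta=0$ outside $(-1,N)$. Within distance $3r$ of the curve, define

$$Z(\xi):=\xi+\eta(\tau)\big\{\chi(\|w\|/r)(\tilde w-w)-2\chi(2\|w\|/r)\,\nu\big\}.$$

Elsewhere put $Z(\xi)=\xi$. The map is smooth, and its derivative bounds follow from those above. The added term has norm at most $3$ and vanishes for $\|\xi\|\ge2$. Hence $\langle Z(\xi),\xi\rangle\ge\|\xi\|^2-3\|\xi\|\ge-3$, and (i) holds.

Let $\xi$ be as in (ii). By (5.7), its distance from $p([k+1,\infty))$ exceeds $2r$. So $Z(\xi)$ depends only on the arc with $\tau\le k+1$, and that arc depends only on $e_1,\dots,e_{k+2}$.

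If $\xi$ has distance at least $2r$ from the whole curve, then $\|Z(\xi)\|=\|\xi-p(0)\|\ge2r$. Otherwise $\tau<N-1$ and $\|w\|<2r$, and there are three cases.

- If $\tau\le3/4$, then $Z(\xi)=\{\tau-2\eta(\tau)\chi(2\|w\|/r)\}e_1+w$. Either $\|w\|\ge r/2$, or the coefficient of $e_1$ is at most $-1/2$.
- If $\tau>3/4$ and $\|w\|\ge r$, then $Z(\xi)-p$ is a convex combination of $w$ and $\tilde w$. So $\|Z(\xi)\|\ge1/5-2r$.
- If $\tau>3/4$ and $\|w\|<r$, then $Z(\xi)=\{\|p\|-2\chi(2\|w\|/r)\}\nu+\tilde w$. Either $\|\tilde w\|\ge r/2$, or the coefficient of $\nu$ is at most $-1$.

The sums in the first and third cases are orthogonal. Hence $\|Z(\xi)\|\ge r/2$ in every case. □

**Theorem 5.3** (The cost of a positive defect). *Let $0<b\le1$, $T\ge1$ and $d\ge C\log(T+1)$, and let $X$ be the unit ball of $\mathbb R^d$. For every randomized method with $T$ calls there is a smooth map $m$ such that $F(x,y)=\langle m(x),y-x\rangle$ has $\|F''\|\le C$ and defect at most $b$, while the output has gap at least $cb^{2/3}$ with probability at least $1/2$.*

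**Proof.** Put $N=2T+2$, $\delta=rb^{1/3}/12$ and $m(x)=\delta^2Z(x/\delta)$. By Lemma 5.2(i), $\|m'\|\le C\delta$ and $\|m''\|\le C$, so $\|F''\|\le C$. Taking $z=0$ in Definition 1.1 gives $\beta\le3\delta^3\le b$. Whenever $\|Z(x/\delta)\|\ge r/2$, we have

$$G(x)=\|m(x)\|+\langle m(x),x\rangle\ge r\delta^2/2-3\delta^3\ge r\delta^2/4.\tag{5.9}$$

Draw $e_1,\dots,e_N$ independently and uniformly from the unit sphere. Write the $t$th point of the method as $\delta\xi^t$, with $t=T+1$ for the output. We again simulate the answers. If $\|\xi^t\|\ge2$, use $Z(\xi^t)=\xi^t$. Otherwise compute $Z(\xi^t)$ from $e_1,\dots,e_{2t}$ as in Lemma 5.2(ii), with $k=2t-2$. If that recipe is undefined, use the value $\xi^t$.

In the simulated run, $\xi^t$ is independent of the $e_j$ with $j>2t-2$. For a uniform unit vector $e$ and a fixed $\xi$ with $\|\xi\|\le2$, the standard spherical cap bound gives

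$$\mathbb P\{|\langle e,\xi\rangle|\ge s\}\le2\exp(-ds^2/8).$$

Take a union bound over $O(T^2)$ such events. With probability at least $1/2$, the $e_i$ satisfy the assumption of Lemma 5.2, and every $\xi^t$ with $\|\xi^t\|<2$ satisfies the assumption of part (ii) with $k=2t-2$. On this event all answers are true, and (5.9) holds at the output. Averaging yields a fixed admissible choice of the $e_i$. □

**Proof of Theorem 1.2.** Apply Theorem 4.4 with $\Lambda=L=R=1$, $\rho=3$ and $\theta=b+8/T\le3$. This gives the upper bound.

For the lower bound, divide lengths and the function $F$ in Theorem 5.1 (with $\omega=1$) and in Theorem 5.3 by suitable absolute constants. The resulting problems belong to $\mathcal P(b)$. Therefore

$$\varepsilon(T,b)\ge c\max\{T^{-2/3},b^{2/3}\}\ge\tfrac c2\,(b+1/T)^{2/3}.\qquad\square$$

By the last assertion of Theorem 5.1, bounds on further derivatives cannot improve the exponent for deterministic methods, since the hard costs are cubic polynomials. We do not know whether randomized methods can profit from such bounds.

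## References

[1] I. Anagnostides, G. Farina, I. Panageas and T. Sandholm, Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games, *Advances in Neural Information Processing Systems* 35 (2022).

[2] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] I. Anagnostides and T. Sandholm, On the interplay between social welfare and tractability of equilibria, *Advances in Neural Information Processing Systems* 36 (2023).

[4] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Mathematical Programming* 201 (2023) 133–184.

[5] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions, *International Conference on Machine Learning* (2017).

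[6] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points II: First-order methods, *Mathematical Programming* 185 (2021) 315–355.

[7] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM Journal on Optimization* 3 (1993) 538–543.

[8] A. Cutkosky, H. Mehta and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, *International Conference on Machine Learning* (2023).

[9] C.D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Computational Optimization and Applications* 60 (2015) 277–310.

[10] S.D. Flåm and A.S. Antipin, Equilibrium programming using proximal-like algorithms, *Mathematical Programming* 78 (1997) 29–41.

[11] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *Journal of Complexity* 5 (1989) 379–416.

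[12] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* 12 (1976) 747–756.

[13] D. Legacci, P. Mertikopoulos, C.H. Papadimitriou, G. Piliouras and B. Pradelski, No-regret learning in harmonic games: Extrapolation in the face of conflicting interests, *Advances in Neural Information Processing Systems* 37 (2024).

[14] H. Li and Z. Lin, Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, *Journal of Machine Learning Research* 24 (2023).

[15] H. Li, Y. Tian, J. Zhang and A. Jadbabaie, Complexity lower bounds for nonconvex-strongly-concave min-max optimization, *Advances in Neural Information Processing Systems* 34 (2021).

[16] T. Lin and M.I. Jordan, Perseus: A simple and optimal high-order method for variational inequalities, arXiv:2205.03202.

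[17] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization* 15 (2004) 229–251.

[18] T. Roughgarden, Intrinsic robustness of the price of anarchy, *Journal of the ACM* 62 (2015), Article 32.

[19] A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, *IEEE Symposium on Foundations of Computer Science* (2016).

[20] S. Uryas'ev and R.Y. Rubinstein, On relaxation algorithms in computation of noncooperative equilibria, *IEEE Transactions on Automatic Control* 39 (1994) 1263–1267.
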